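# A Short Proof of Convergence of the Gradient Prediction Method for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvable equilibrium problems on closed convex sets are studied. The objective function is convex and differentiable in its second argument, its gradient-restriction is Lipschitz with constant $L$, and a pseudo-convex saddle-point potential exists. A short self-contained proof is given of Antipin's theorem that the gradient prediction (extragradient) method converges monotonically in norm to a solution. The proof covers all steps $0<\alpha<1/L$. Placing the origin at the predicted point reduces the classical basic estimate to a chain of three inequalities, one identity and one completed square. Under linear or quadratic sharpness, the same calculation gives finite or geometric convergence, respectively.

**Key words:** Equilibrium problem, extragradient method, saddle-point potential, pseudo-convexity, Fejér monotonicity

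## 1. Statement of problem

Let $\Omega\subseteq R^m$ be a closed convex set, and let the function $\Phi(v,w)$ on $R^m\times R^m$ be convex and differentiable in $w$. We seek a point

$$v^*\in \operatorname{Argmin}\{\Phi(v^*,w)\mid w\in\Omega\}. \tag{1}$$

As in [3], the solution set $\Omega^*$ is assumed to be nonempty, and the gradient-restriction $F(v)=\nabla_w\Phi(v,w)|_{w=v}$ is assumed to satisfy, for some $L>0$,

$$|F(v)-F(u)|\le L|v-u|\qquad \forall u\in\Omega,\ v\in R^m. \tag{2}$$

These assumptions hold throughout the paper.

The projection $\pi$ onto $\Omega$ is continuous, and $\pi(x)$ is the unique point of $\Omega$ for which

$$\langle x-\pi(x),\,w-\pi(x)\rangle\le 0\qquad\forall w\in\Omega. \tag{3}$$

Since $\Phi(p,\cdot)$ is convex, a point $p\in\Omega$ solves (1) exactly when

$$\langle F(p),\,w-p\rangle\ge 0\qquad\forall w\in\Omega. \tag{4}$$

By (3), for any $\alpha>0$ this is equivalent to $p=\pi(p-\alpha F(p))$.

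We consider the process

$$u^n=\pi(v^n-\alpha F(v^n)),\qquad v^{n+1}=\pi(v^n-\alpha F(u^n)),\qquad v^0\in R^m. \tag{5}$$

It is due to Korpelevich [7], and a related process was found independently by Antipin [2]. The main result of [3], Theorem 2 there, states that (5) converges monotonically in norm to a solution if $0<\alpha<1/(\sqrt2L)$ and the problem has a pseudo-convex saddle-point potential. Sections 2 and 3 prove this theorem using only the facts above and elementary calculus.

## 2. Saddle-point potentials

We collect the hypotheses of [3] on the potential in one definition.

DEFINITION 1. *A function $P(v,w)$, differentiable in $w$, is called a pseudo-convex saddle-point potential of problem* (1) *if, for all $v,w,w'\in\Omega$, we have $\nabla_wP(v,v)=F(v)$ and*

$$\langle\nabla_wP(v,w),\,w'-w\rangle\ge0\quad\text{implies}\quad P(v,w')\ge P(v,w), \tag{6}$$

$$P(v,w)\ge P(v,v)\quad\text{implies}\quad P(w,w)\ge P(w,v). \tag{7}$$

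Condition (6) is pseudo-convexity in $w$, and (7) is pseudo-skew-symmetry. Theorem 2 of [3] asks for skew-symmetry,

$$P(w,w)-P(w,v)\ge P(v,w)-P(v,v),$$

which implies (7). In [3] the name "potential" is given to $P(v,w)-P(v,v)$, which has the same gradient in $w$.

LEMMA 1. *If problem* (1) *has a pseudo-convex saddle-point potential, then*

$$\langle F(u),\,p-u\rangle\le0\qquad\forall u\in\Omega,\ p\in\Omega^*. \tag{8}$$

*Proof.* By (4) and (6), $P(p,u)\ge P(p,p)$, and then (7) gives $P(u,u)\ge P(u,p)$. So the function $g(t)=P(u,u+t(p-u))$ satisfies $g(1)\le g(0)$, and $g'(0)$ is the left-hand side of (8). If $g'(0)>0$, then $g$ attains its maximum over $[0,1]$ at an interior point $t$, where $g(t)>g(0)$ and $g'(t)=0$. But by (6), $g'(t)=0$ implies $g(0)\ge g(t)$, a contradiction. □

Inequality (8) is formula (61) of [3]. The argument with the maximum is the usual proof that pseudo-convex functions are quasi-convex (cf. [8]), a fact which [3] quotes.

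## 3. Convergence for generalized potential problems

THEOREM 1. *Let the assumptions of Section 1 hold, let problem* (1) *have a pseudo-convex saddle-point potential, and let $0<\alpha<1/L$. Put $d=1-\alpha^2L^2>0$. Then process* (5) *satisfies*

$$|v^{n+1}-p|^2\le|v^n-p|^2-d\,|v^n-u^n|^2\qquad\forall p\in\Omega^*, \tag{9}$$

*and $v^n$ converges, monotonically in norm, to a solution of* (1).

*Proof.* Write $v,u,z$ for $v^n,u^n,v^{n+1}$. Put $x=v-\alpha F(v)$ and $y=v-\alpha F(u)$, so that $u=\pi(x)$ and $z=\pi(y)$. By (8) and (3),

$$\langle v-y,\,p-u\rangle\le0,\qquad \langle y-z,\,p-z\rangle\le0,\qquad \langle x-u,\,z-u\rangle\le0, \tag{10}$$

and $|y-x|\le\alpha L|v-u|$ by (2). These relations and (9) involve only differences of points, so we may place the origin at $u$. With $u=0$, the three inequalities (10) give, in that order,

$$\langle v-z,\,p\rangle\le\langle y-z,\,p\rangle\le\langle y-z,\,z\rangle\le\langle y-x-z,\,z\rangle. \tag{11}$$

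Therefore

$$\begin{aligned}|z-p|^2-|v-p|^2&=|z|^2+2\langle v-z,\,p\rangle-|v|^2\\&\le 2\langle y-x,\,z\rangle-|z|^2-|v|^2\ \le\ |y-x|^2-|v|^2\ \le\ -d\,|v|^2,\end{aligned}\tag{12}$$

which is (9).

By (9), the numbers $|v^n-p|$ are nonincreasing and so have a limit. Hence $v^n$ is bounded and $v^n-u^n\to0$. Let $v^*\in\Omega$ be the limit of a subsequence of $v^n$. The first equation of (5) gives $v^*=\pi(v^*-\alpha F(v^*))$, so $v^*\in\Omega^*$. Now (9) with $p=v^*$ shows that $|v^n-v^*|$ is nonincreasing. It tends to zero along a subsequence, and hence tends to zero. □

Estimate (9), the range $\alpha<1/L$ and the concluding Fejér argument are classical. They go back to Korpelevich [7], and are given under condition (8) in [6, Section 12.1]. What is shortened here is the derivation of (9). The earlier derivations known to us are of four kinds.

1. The textbook derivation [7, 6] (see also [5, Lemma 8]) uses three identities for squared distances. It passes first through distances from $y$, then through distances from $v$, and then through distances from $u$, before completing a square.
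2. The derivation in the manner of Nemirovski [11] (see [13, formula (2.17)] for a recent version) applies a three-point identity to each of the two projections. The term $|z-v|^2$ is created twice and cancelled. The terms containing $F$ are then regrouped and a square is completed.
3. The proof in [3] also uses two three-point identities. It needs a separate estimate of $|z-u|$, and its use of that estimate costs the factor $\sqrt2$ in the step.
4. Monteiro and Svaiter [10] show, for monotone $F$, that (5) is an instance of the hybrid proximal extragradient method of Solodov and Svaiter [12]. This is the closest earlier argument, since it also groups the terms around the predicted point. It goes through the $\varepsilon$-enlargement of the normal cone, a relative error criterion and the analysis of the hybrid method.

In (11)–(12), the point $p$ is eliminated before any square is expanded. Each link of (11) is one of the inequalities (10), and the only identity for squared distances, apart from the completed square, is the first line of (12). No intermediate distance has to be introduced and cancelled, and no auxiliary estimate or method is needed.

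REMARK 1. The simplicity of such proofs can also be measured by the number of inequalities combined and the rank of the remainder [4]. In this sense nothing can be removed from (11)–(12). Regard $v,x,y,z,p$ as free vectors and put

$$A=\langle y-v,p\rangle,\quad B=\langle y-z,z-p\rangle,\quad C=-\langle x,z\rangle,\quad D=\alpha^2L^2|v|^2-|y-x|^2.$$

The proof uses $A,B,C,D\ge0$. Suppose that, for some constants $a,b,c,e$, the form

$$|v-p|^2-|z-p|^2-d|v|^2-aA-bB-cC-eD$$

is nonnegative everywhere. It is affine in $p$, which forces $a=b=2$. Adding a vector $h$ to both $x$ and $y$ then changes it by $(c-2)\langle h,z\rangle$, which forces $c=2$. What remains is $|y-x-z|^2+(1-e)D$. Since $D$ takes both signs when $z=y-x$, we get $e=1$. Thus every derivation of (9) by adding constant multiples of these four inequalities uses all four and leaves exactly one square.

## 4. Finite convergence

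The two rate theorems of [3] follow from the same calculation. Inequality (8) entered the proof only in the first link of (11), whose left-hand side exceeds its right-hand side by exactly $\alpha\langle F(u),p-u\rangle$. Keeping this term, we obtain for every $p\in\Omega$, without any potential,

$$|v^{n+1}-p|^2\le|v^n-p|^2-d\,|v^n-u^n|^2-2\alpha\langle F(u^n),\,u^n-p\rangle. \tag{13}$$

Suppose that a solution $v^*$ satisfies the sharpness condition of [3], with $\gamma>0$:

$$\Phi(w,w)-\Phi(w,v^*)\ge\gamma|w-v^*|^{1+\nu}\qquad\forall w\in\Omega. \tag{14}$$

Convexity of $\Phi(w,\cdot)$ then gives

$$\langle F(w),\,w-v^*\rangle\ge\gamma|w-v^*|^{1+\nu}\qquad\forall w\in\Omega. \tag{15}$$

THEOREM 2. *Let the assumptions of Section 1 hold, let $v^*\in\Omega^*$ satisfy* (14) *with $\nu=0$, and let $0<\alpha<1/L$. Then $v^n=v^*$ for all sufficiently large $n$.*

*Proof.* By (13) with $p=v^*$ and (15), both $|v^n-u^n|$ and $|u^n-v^*|$ tend to zero. Hence $v^n\to v^*$ and

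$$r^n:=v^n-v^{n+1}+\alpha\big(F(v^{n+1})-F(u^n)\big)\to0.$$

By (3), $\langle v^n-\alpha F(u^n)-v^{n+1},\,v^{n+1}-v^*\rangle\ge0$. Adding $\alpha$ times (15) at $w=v^{n+1}$, we get

$$\alpha\gamma\,|v^{n+1}-v^*|\le\langle r^n,\,v^{n+1}-v^*\rangle.$$

So $v^{n+1}=v^*$ whenever $|r^n|<\alpha\gamma$. □

This contains Theorem 3 of [3]. Comparing a vanishing residual with the sharpness constant is a standard device for sharp solutions; see [9, 1].

## 5. Geometric rate of convergence

THEOREM 3. *Let the assumptions of Section 1 hold, let $v^*\in\Omega^*$ satisfy* (14) *with $\nu=1$, and let $0<\alpha<1/L$. Then, with $d=1-\alpha^2L^2$,*

$$|v^n-v^*|^2\le q^n|v^0-v^*|^2,\qquad q=1-\frac{2\alpha\gamma d}{d+2\alpha\gamma}\in(0,1).$$

*Proof.* The triangle and Cauchy–Schwarz inequalities give

$$|v^n-v^*|^2\le\Big(\frac1d+\frac1{2\alpha\gamma}\Big)\Big(d\,|v^n-u^n|^2+2\alpha\gamma\,|u^n-v^*|^2\Big).$$

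By (13) and (15), the second factor is at most $|v^n-v^*|^2-|v^{n+1}-v^*|^2$. Hence $|v^{n+1}-v^*|^2\le q\,|v^n-v^*|^2$. □

The ratio in Theorem 4 of [3] is the same expression with $1-2\alpha^2L^2$ in place of $d$. It is therefore larger, and that theorem follows.

## 6. Conclusion

The main theorem of [3] has been proved in full by Lemma 1 and Theorem 1, with skew-symmetry relaxed to (7) and for all steps $0<\alpha<1/L$. Its two companion theorems under sharpness follow in a few lines each. No new convergence phenomenon is claimed, and the four inequalities used are those of the classical proofs. The gain over the shortest of those proofs known to us is limited to the calculation: with the origin at the predicted point, the inequalities form the single chain (11), and one identity replaces two or three.
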